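# Conditioning by Counting: A Direct Proof that Neural Operators Approximate Conditional Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning turns a joint probability density into a family of conditional densities. Tsimpos, Calvello, Belhadji, and Nelsen showed that one neural operator can approximate this map uniformly on any compact set of densities whose marginals are bounded below. Their proof rests on an extension theorem and on the universal approximation theorem for operators. We give a direct proof that needs neither. A conditional density exceeds a given level exactly when a certain linear function of the joint density is positive, so one hidden layer can compute it by counting levels. For the ReLU activation, the weights are explicit and no approximation theorem for networks is used. Other activations require only the approximation of one function of one real variable. The method covers kernel conditioning, in-context conditioning, and unbounded domains.

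## 1 Introduction

A joint density $\rho(x,y)$ with marginal $m_\rho(y)=\int\rho(x,y)\,dx$ determines the conditional density $\rho(x\mid y)=\rho(x,y)/m_\rho(y)$. The main result of Tsimpos et al. [14] is that neural operators approximate the nonlinear map $\rho\mapsto\rho(\cdot\mid\cdot)$ to any accuracy, uniformly on compact sets of densities with $m_\rho\ge\delta>0$. We derive this result from the identity

$$
\rho(x\mid y)=\int_0^\infty \mathbf 1\bigl\{\rho(x,y)-t\,m_\rho(y)>0\bigr\}\,dt. \tag{1}
$$

The expression being tested is a pointwise linear term plus a linear integral term, which is the form of a neural operator's pre-activation. Thus *conditioning is itself a neural operator with one hidden layer*, if one allows a step activation, a continuum of channels, and an integral term of infinite rank. The proof replaces the step by a ramp, the integral over $t$ by a sum, and the marginal by finitely many local averages.

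**Contributions.**

- **A direct proof.** We prove the kernel and in-context approximation theorems [14, Thms. 3.7 and 3.8] under their original hypotheses. For ReLU, the proofs need only equicontinuity and one inequality between real numbers, Lemma 4.1.
- **Unbounded domains.** Integrating the same inequality gives the whole space conditioning theorem [14, Cor. 3.12]. We neither use nor reprove [14, Thm. 3.11], the theorem on general operators from which that result was deduced.
- **Explicit size.** For Hölder marginals, the construction bounds the width and rank of the hidden layer without any compactness assumption.

**Significance and related work.** The three approximation statements are due to [14]. What is new here is their proof and the size bound.

*Operator learning.* The proof in [14] has three steps. It shows that conditioning is continuous, extends it to the ambient Banach space by Dugundji's theorem [3], and applies the universality theorem of Lanthaler, Li, and Stuart [6]. Most of the work lies inside that theorem. Its proof uses mollification adapted to the boundary, a reduction to finitely many nonlinear functionals, and multivariate network approximation. Other general universality theorems appear in [2, 5], and Koren and Lanthaler [4] prove one by the Stone–Weierstrass theorem. These routes also need continuity of the target operator and a density theorem for networks. Our ReLU proof uses none of these steps.

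*Networks that divide.* Telgarsky [13] approximates division by deep ReLU networks. Sun et al. [12] approximate ratios by composing networks for the numerator and denominator with a division network. Our division network is shallow, so it fits inside the hidden layer that computes the marginal.

*Classical ingredients.* Identity (1) combines the layer cake formula [9, Thm. 1.13] with the fact that the superlevel sets of a linear-fractional function are cut out by linear inequalities [1, §3.4]. Summing shifted sigmoidal units is a familiar device; see, e.g., [11]. Partitions of unity and the emulation of one activation by another are standard. The maximum in (8) below is a variant of McShane's extension formula [10].

**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 gives the building blocks, and Section 5 lists open questions. Complete proofs are in Appendices A and B.

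## 2 Formulation

We use the setting of [14]. The sets $D\subset\mathbb R^m$ and $E\subset\mathbb R^r$ are compact with Lipschitz boundaries, and $z=(x,y)$ denotes a point of $Z=D\times E$. We write $|\cdot|$ for the $\ell^1$ norm of a vector and for the Lebesgue measure of a set. The $L^2$ pairing is $\langle\cdot,\cdot\rangle$, and $t_+=\max(t,0)$ is the ReLU.

For $\delta>0$, let $\mathcal X_\delta\subset C(Z)$ consist of the continuous probability densities $\rho$ such that

$$
m_\rho(y)=\int_D\rho(x,y)\,dx\ge\delta\quad\text{for all } y\in E .
$$

It carries the supremum norm. Put $\kappa_\rho(x,y)=\rho(x,y)/m_\rho(y)$. The *in-context* and *kernel conditioning operators* are, respectively,

$$
\Psi^\star(\rho,y)=\kappa_\rho(\cdot,y)\in C(D)
\qquad\text{and}\qquad
\mathcal G^\star(\rho)=\kappa_\rho\in C(Z).
$$

## 3 Main results

We recall the architectures in Section 3.1 and state the theorems in Sections 3.2 and 3.3.

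### 3.1 Neural operators

Fix any continuous activation $\sigma\colon\mathbb R\to\mathbb R$ that is not a polynomial. This includes ReLU, as well as the smooth, Lipschitz, nonpolynomial activations that [14] inherits from [6]. A *neural network* alternates affine maps with componentwise applications of $\sigma$, beginning and ending with an affine map. Every affine map is a shallow ReLU network, since $t=t_+-(-t)_+$.

We need only the following special cases of [14, Defs. 3.4 and 3.6].

**Definition 3.1 (Neural operator).** A *neural operator of depth one* on a bounded set $\Omega$ maps a function $f$ to $\Psi(f)$ by

$$
\begin{aligned}
g(z)&=\mathsf R(z,f(z)),\\
w(z)&=\sigma\Bigl(Wg(z)+b+\sum_{j=1}^J\langle g,a_j\rangle\,e_j(z)\Bigr),\\
\Psi(f)(z)&=\mathsf Q(z,w(z)).
\end{aligned}\tag{2}
$$

The *lifting* $\mathsf R$ and the *projection* $\mathsf Q$ are neural networks, $W$ is a matrix, and $b$ is a vector. The *encoding functions* $a_j$ and *decoding functions* $e_j$ are bounded, measurable, and vector-valued. When $\Omega=Z$, they are continuous. We call $J$ the *rank*, and the number of components of $w$ the *width*.

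**Definition 3.2 (Augmented neural operator).** An *augmented neural operator* applies (2) to the function $z\mapsto(\rho(z),y)$, in which the query $y$ is a constant channel. To obtain an output on $D$, we take $W=0$ and constant decoding functions. Then $w$ is a constant vector, and the output is $x\mapsto\mathsf Q(x,w)$. This is the convention of [6, §2.4] that is used in [14].

### 3.2 Universal approximation

**Theorem 3.3 (Approximation of $\mathcal G^\star$; [14, Thm. 3.7]).** *Let $\delta,\varepsilon>0$ and let $K\subseteq\mathcal X_\delta$ be compact. Some neural operator $\Psi\colon C(Z)\to C(Z)$ of depth one satisfies*

$$
\sup_{\rho\in K}\|\mathcal G^\star(\rho)-\Psi(\rho)\|_{C(Z)}\le\varepsilon .
$$

For ReLU, the operator is $\Psi(\rho)=q(\rho,Pm_\rho)$. Here $q$ is the discretization (3) of the integral (1), and $P$ is the local average (5).

**Theorem 3.4 (Approximation of $\Psi^\star$; [14, Thm. 3.8]).** *Under the same hypotheses, some augmented neural operator $\widetilde\Psi\colon C(Z)\times E\to C(D)$ of depth one satisfies*

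$$
\sup_{(\rho,y)\in K\times E}\|\Psi^\star(\rho,y)-\widetilde\Psi(\rho,y)\|_{C(D)}\le\varepsilon .
$$

In this case the hidden layer applies $q$ at finitely many points of $Z$, and the projection selects a value computed near $(x,y)$.

The proof of Theorem 3.3 also gives a size bound. The class below need not be compact, because it imposes no modulus of continuity in $x$.

**Corollary 3.5 (Size for Hölder marginals).** *Fix $\delta,C,H>0$ and $\alpha\in(0,1]$. Let $K$ consist of all $\rho\in\mathcal X_\delta$ with*

$$
\kappa_\rho\le C\qquad\text{and}\qquad |m_\rho(y)-m_\rho(y')|\le H|y-y'|^\alpha\quad\text{for all }y,y'\in E.
$$

*For $0<\varepsilon\le1$, the bound in Theorem 3.3 holds for a ReLU neural operator of width $2\lceil 2C/\varepsilon\rceil$ and rank $O(\varepsilon^{-r/\alpha})$, with linear lifting and projection. The implied constant depends only on $E,\delta,C,H,\alpha$.*

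### 3.3 Unbounded domains

Let $B\subset\mathbb R^r$ be bounded and open. Let $\mathcal U_\delta$ be the set of probability densities on $\mathbb R^m\times\mathbb R^r$ with $m_\rho\ge\delta$ almost everywhere on $B$, where the marginal is now an integral over $\mathbb R^m$. We regard $\mathcal G^\star(\rho)=\kappa_\rho$ as an element of $L^1(\mathbb R^m\times B)$.

A *full space neural operator* [14, Def. 3.10] restricts its input to a set $\Omega$ and applies a shallow ReLU network $S\colon\mathbb R\to\mathbb R$ pointwise. It then applies a neural operator on $\Omega$ and extends the result by zero.

**Theorem 3.6 (Approximation of $\mathcal G^\star$ on the whole space; [14, Cor. 3.12]).** *Let $\delta,\varepsilon>0$ and let $K\subset\mathcal U_\delta$ be compact in $L^1(\mathbb R^{m+r})$. For some $R>0$, there is a full space neural operator $\Psi$ with $\Omega=(-R,R)^{m+r}$ such that*

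$$
\sup_{\rho\in K}\|\mathcal G^\star(\rho)-\Psi(\rho)\|_{L^1(\mathbb R^m\times B)}\le\varepsilon .
$$

## 4 Conditioning by counting

This section discretizes (1). The two lemmas are proved in Appendix B.

### 4.1 Division

Let $s(t)=t_+-(t-1)_+$ be the ramp that rises from $0$ to $1$ on $[0,1]$. Given $C>0$ and $N\in\mathbb N$, set $h=C/N$ and

$$
q(u,v)=h\sum_{k=0}^{N-1}s\Bigl(\frac{u-khv}{\delta h}\Bigr). \tag{3}
$$

The sum approximately counts the levels $kh$ that lie below $u/v$. The function $q$ takes values in $[0,C]$, and it is a linear combination of $2N$ ReLUs of affine functions of $(u,v)$.

**Lemma 4.1 (Division by counting).** *For all $u\in\mathbb R$, $v\ge\delta$, and $\kappa\in[0,C]$,*

$$
|q(u,v)-\kappa|\le h+\frac{|u-\kappa v|}{\delta}. \tag{4}
$$

### 4.2 Local averages

Let $A$ be one of $E$, $Z$, and $B$. Given $\eta>0$, choose $p_1,\dots,p_J\in A$ so that every point of $A$ is within $\eta$ of one of them. On $A$, define

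$$
\phi_j(p)=\frac{(2\eta-|p-p_j|)_+}{\sum_i(2\eta-|p-p_i|)_+},\qquad
\psi_j=\frac{\phi_j}{\int_A\phi_j},\qquad
Pg=\sum_{j=1}^J\langle g,\psi_j\rangle\,\phi_j. \tag{5}
$$

The first denominator is at least $\eta$. The second is positive because every ball centered in $A$ meets $A$ in positive measure. Hence $\phi_j$ and $\psi_j$ are bounded and continuous.

By construction, $Pg(p)$ is the mean of $g$ under the probability density $\sum_j\phi_j(p)\psi_j$. This density vanishes at all points farther than $4\eta$ from $p$.

### 4.3 Beyond ReLU

To treat other activations, we use the classical theorem of Leshno, Lin, Pinkus, and Schocken [8, Thm. 1]. It states that, for continuous nonpolynomial $\sigma$, the span of the functions $t\mapsto\sigma(\lambda\cdot t+\mu)$ is dense in $C(\mathbb R^n)$ for uniform convergence on compact sets. We need it only for $n=1$ and the single target $t_+$. For softplus and GELU it is not needed, since $\sigma(\lambda t)/\lambda\to t_+$ uniformly as $\lambda\to\infty$.

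**Lemma 4.2 (Change of activation).** *Let $\Psi$ be a ReLU operator as in Definition 3.1 or 3.2. On any uniformly bounded set of inputs, $\Psi$ is a uniform limit, in the supremum norm, of operators of the same kind with activation $\sigma$.*

## 5 Discussion

A conditional density is a ratio of two linear functions of the joint density, and this is why one explicit layer suffices. The same structure explains the polynomial size in Corollary 3.5, whereas general Lipschitz operators can require exponentially large approximants [7]. Our argument is specific to such ratios. It does not replace the general theory of [6] or the results of [14] on continuous extensions of conditioning.

**Open questions** include:

1. *Optimal size.* Is the rank $\varepsilon^{-r/\alpha}$ necessary when the lifting is linear?
2. *Learning from samples.* The coefficients $\langle m_\rho,\psi_j\rangle$ are expectations under $\rho$, as are the numbers $u_j,v_j$ in (7). Does estimating them from samples give a statistically optimal estimator?

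## A Proofs for Section 3: Main results

### A.1 Proofs for Subsection 3.2: Universal approximation

A compact set $K\subseteq\mathcal X_\delta$ is bounded and equicontinuous. We may therefore fix $C$ with $0\le\kappa_\rho\le C$ for all $\rho\in K$, and

$$
\omega:=\sup\bigl\{|\rho(z)-\rho(z')| : \rho\in K,\ |z-z'|\le4\eta\bigr\}\longrightarrow0\quad\text{as }\eta\to0 .
$$

By Lemma 4.2, it suffices to prove both theorems for ReLU.

**Proof of Theorem 3.3.** Take $A=E$ in (5), and set

$$
\Psi(\rho)(x,y)=q\bigl(\rho(x,y),\,Pm_\rho(y)\bigr).
$$

This is a linear combination of $2N$ ReLUs of affine functions of $\rho(x,y)$ and

$$
Pm_\rho(y)=\sum_{j=1}^J\Bigl(\int_Z\rho(x',y')\,\psi_j(y')\,dx'\,dy'\Bigr)\phi_j(y).
$$

So $\Psi$ has the form (2), with $g=\rho$, with $a_j(x,y)=\psi_j(y)$, with $e_j(x,y)$ equal to $\phi_j(y)$ times a fixed vector, and with $\mathsf Q$ linear.

Let $\rho\in K$. Since $Pm_\rho(y)$ is a mean of $m_\rho$ over points within $4\eta$ of $y$, we have $Pm_\rho\ge\delta$ and $|Pm_\rho-m_\rho|\le|D|\omega$. As $\rho=\kappa_\rho m_\rho$, inequality (4) gives

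$$
|\Psi(\rho)-\kappa_\rho|\le h+\frac{\kappa_\rho\,|m_\rho-Pm_\rho|}{\delta}\le\frac CN+\frac{C|D|\omega}{\delta}. \tag{6}
$$

Take $N$ large and $\eta$ small. ∎

**Proof of Theorem 3.4.** Take $A=Z$ in (5). Viewing $m_\rho$ as a function on $Z$, set

$$
u_j=\langle\rho,\psi_j\rangle,\qquad v_j=\langle m_\rho,\psi_j\rangle,\qquad c_j=q(u_j,v_j). \tag{7}
$$

With $z=(x,y)$, define

$$
\widetilde\Psi(\rho,y)(x)=\max_{1\le j\le J}\Bigl\{c_j-\frac C\eta\bigl(|z-p_j|-\eta\bigr)_+\Bigr\}. \tag{8}
$$

We first check that this is an augmented neural operator, with the identity as lifting. Fubini's theorem gives $v_j=\langle\rho,m_{\psi_j}\rangle$, and each coordinate $y_i$ is the mean of a constant input channel. So $u_j$, $v_j$, and $y_i$ are pairings of the input with fixed continuous functions. A hidden layer with $W=0$ and constant decoding functions can therefore output the ReLUs that make up each $c_j$, together with $(\pm y_i)_+$. The numbers $c_j$ and $y_i$ are linear in this output. Finally, (8) is a ReLU network in $(x,y,c_1,\dots,c_J)$, because $|t|=t_++(-t)_+$ and $\max(t,t')=t+(t'-t)_+$.

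Now let $\rho\in K$, so that $v_j\ge\delta$. If $|z-p_j|\le2\eta$, then $\psi_j$ is supported within $4\eta$ of $z$. Hence $|u_j-\rho(z)|\le\omega$ and $|v_j-m_\rho(y)|\le|D|\omega$, and (4) gives

$$
|c_j-\kappa_\rho(z)|\le\gamma:=h+\frac{(1+C|D|)\,\omega}{\delta}.
$$

These terms of (8) are thus at most $\kappa_\rho(z)+\gamma$. All other terms are at most $C-C=0\le\kappa_\rho(z)$. Some $j$ has $|z-p_j|\le\eta$, and its term is $c_j\ge\kappa_\rho(z)-\gamma$. So the error is at most $\gamma$. Take $N$ large and $\eta$ small. ∎

**Proof of Corollary 3.5.** The first inequality in (6) bounds the error by $C/N+CH(4\eta)^\alpha/\delta$. Choose $N=\lceil2C/\varepsilon\rceil$ and $(4\eta)^\alpha=\delta\varepsilon/(2CH)$. The width is $2N$, and the bounded set $E\subset\mathbb R^r$ has an $\eta$-net of $O\bigl((1+1/\eta)^r\bigr)$ points. ∎

### A.2 Proofs for Subsection 3.3: Unbounded domains

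**Proof of Theorem 3.6.** We twice use the fact that pointwise convergence of $1$-Lipschitz maps on a compact set is uniform, as one sees from a finite net. Fix $\gamma>0$.

*Averaging.* Take $A=B$ in (5). The linear map $P$ is $1$-Lipschitz on $L^1(B)$, since

$$
\|Pg\|_1\le\sum_j\langle|g|,\phi_j\rangle=\|g\|_1 .
$$

As $\eta\to0$, we have $Pg\to g$ uniformly for $g\in C_c(B)$. By density, $Pg\to g$ in $L^1(B)$ for every $g\in L^1(B)$. Marginalization is continuous in $L^1$, so the marginals of $K$ form a compact subset of $L^1(B)$. We can therefore fix $\eta$ such that $\|Pm_\rho-m_\rho\|_{L^1(B)}\le\gamma$ for all $\rho\in K$.

*Truncation.* Let $S(t)=t_+-(t-R)_+$ and $f=\mathbf 1_\Omega\,S(\rho)$. The map $\rho\mapsto f$ is $1$-Lipschitz in $L^1$. For $\rho\in K$, we have $0\le f\le\rho$, and $f\to\rho$ in $L^1$ as $R\to\infty$ by dominated convergence. Fix $R$ such that

$$
\|\rho-f\|_1\le\frac{\gamma}{1+\max_j\|\psi_j\|_\infty}\quad\text{for all }\rho\in K .
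$$

Then $0\le Pm_\rho-Pm_f\le\gamma$ on $B$. Consequently, $v:=Pm_f+\gamma$ satisfies

$$
v\ge\delta\ \text{ on }B\qquad\text{and}\qquad\|v-m_\rho\|_{L^1(B)}\le(1+|B|)\gamma .
$$

*Counting.* Take $C=R/\delta$, extend $\phi_j$ and $\psi_j$ by zero outside $B$, and set $\Psi(\rho)=\mathbf 1_\Omega\,q(f,v)$. The map $f\mapsto q(f,v)$ has the form (2) on $\Omega$, as in the proof of Theorem 3.3, with $\gamma$ absorbed in the bias. So $\Psi$ is a full space neural operator.

Apply (4) on $\Omega\cap(\mathbb R^m\times B)$ with $\kappa=f/m_\rho$. This value lies in $[0,C]$ and satisfies $0\le\kappa_\rho-\kappa\le(\rho-f)/\delta$. Outside $\Omega$, both $\Psi(\rho)$ and $f$ vanish. Hence, almost everywhere on $\mathbb R^m\times B$,

$$
|\Psi(\rho)-\kappa_\rho|\le h\,\mathbf 1_\Omega+\frac{\kappa_\rho\,|m_\rho-v|}{\delta}+\frac{\rho-f}{\delta}.
$$

Since $\int\kappa_\rho(x,y)\,dx=1$, integration bounds the $L^1$ error by $h|\Omega|+(2+|B|)\gamma/\delta$. This is at most $\varepsilon/2$ if we take first $\gamma$ small and then $N$ large.

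Finally, $S$ takes values in $[0,R]$. Lemma 4.2 therefore lets us give the inner operator the activation $\sigma$, at a cost of at most $\varepsilon/(2|\Omega|)$ in the supremum norm on $\Omega$. ∎

## B Proofs for Section 4: Conditioning by counting

**Proof of Lemma 4.1.** Put $\tau=u/(hv)$. The $k$th summand in (3) is $s\bigl((\tau-k)v/\delta\bigr)$. Since $v/\delta\ge1$, it equals $s(\tau-k)$ unless $0<\tau-k<1$, which happens for at most one $k$. So $q(u,v)$ is within $h$ of the telescoping sum

$$
h\sum_{k=0}^{N-1}s(\tau-k)=(u/v)_+-(u/v-C)_+ .
$$

This is the point of $[0,C]$ nearest to $u/v$. Its distance from $\kappa\in[0,C]$ is at most $|u/v-\kappa|\le|u-\kappa v|/\delta$. ∎

**Proof of Lemma 4.2.** By [8], there are finite sums $\sigma_n(t)=\sum_i\beta_i\,\sigma(\lambda_it+\mu_i)$ that converge to $t_+$ uniformly on bounded intervals. Replace every ReLU in $\Psi$ by $\sigma_n$. This splits each neuron into finitely many $\sigma$-neurons. The numbers $\lambda_i,\mu_i$ are absorbed in the preceding affine map, and the numbers $\beta_i$ in the following one. The result is an operator of the same kind with activation $\sigma$.

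The operator $\Psi$ is a finite composition of ReLUs and of affine maps that are Lipschitz in the supremum norm. In particular, its pre-activations are uniformly bounded on the given inputs. If the modified pre-activations $t_n$ of some layer converge uniformly to the original ones $t$, then

$$
|\sigma_n(t_n)-t_+|\le|\sigma_n(t_n)-(t_n)_+|+|t_n-t|\longrightarrow0
$$

uniformly. Induction over the layers completes the proof. ∎

## C A remark on the architecture

**Remark C.1 (Plain averaging suffices).** The theorems of [14] allow arbitrary encoding and decoding functions, but the operators supplied by [6] use only constant ones. Our construction recovers this refinement.

After the change of activation, the hidden state in the proof of Theorem 3.4 is

$$
\sigma\Bigl(b+\int_Z G(z,f(z))\,dz\Bigr),\qquad\text{where } G(z,t)=\sum_j\bigl(\mathsf R(z,t)\cdot a_j(z)\bigr)e_j
$$

and $f=(\rho,y)$. The function $G$ is continuous, and its arguments lie in a compact set. By the multivariate case of [8], we may replace $G$ by a uniformly close shallow network, which becomes the new lifting. The output changes arbitrarily little, because $\sigma$ and $\mathsf Q$ are uniformly continuous on compact sets. The same theorem then lets us make $\mathsf Q$ shallow. The only nonlocal operation left is one integral over $Z$.

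If the projection reads $y$ in (8) from the output position instead of the hidden state, the same operator gives Theorem 3.3 in this form as well.
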